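\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\EE{\mathsf{E}}
\def\PP{\mathsf{P}}
\def\X{{\bf X}}

\title{\LARGE \bf
Average Optimal Threshold Policies in Restart POMDPs\\ without Ergodicity
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In a Restart POMDP, a Markov chain on a Borel space runs unobserved until the controller resets it and sees the new state. Avrachenkov, Piunovskiy and Zhang proved that a threshold policy in the elapsed time is average optimal under three conditions: cost deterioration, geometric ergodicity, and domination of the transient gain. We show that either of the first two conditions suffices on its own, and that none of the three is needed if the cost is bounded and the restart distribution is atomless. Under deterioration the cost may be unbounded, the threshold is given by a look-ahead formula, and it is nonincreasing in the state for stochastically monotone models. For bounded costs and finitely many atoms, we give a necessary and sufficient condition for an optimal threshold policy to exist. The proofs rest on an exact optimality test that allows restart cycles of infinite mean length. In this generality the vanishing discount limit need not be optimal. We also identify the exact deterioration condition for the discounted criterion.
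\end{abstract}

\section{Introduction}

In maintenance, sensing and status updating, the state of a system is often learned only when the system is renewed, and the controller must decide how long to wait before renewing it again. The Restart POMDP of Avrachenkov, Piunovskiy and Zhang \cite{APZ} models this decision on a general Borel space. A hidden state moves according to a kernel $P$ and generates a running cost $F\ge0$. For an extra cost $\Delta$, it can be replaced by an observed sample from a distribution $\nu$.

The last observed state and its age form a sufficient statistic, so it is natural to restart when the age reaches a state-dependent threshold. By \cite[Theorem 1]{APZ}, such a policy is optimal for the discounted and total costs if
\begin{equation}\tag{D}
PF\ge F.
\end{equation}
The average cost result, \cite[Theorem 5]{APZ}, requires in addition that, for some constants $L$, $\kappa$, $\rho\in(0,1)$, $m_0$ and $\eta>0$,
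\begin{gather}
\sup_x|(P^kF)(x)-L|\le\kappa\rho^k\quad\text{for all }k\ge0,\tag{E}\\
\sum_{k=0}^{m_0}(L-\nu P^kF)\ge\Delta+\eta,\qquad\Delta>0.\tag{T}
\end{gather}
Condition (E) excludes unbounded costs, such as the linear age of information. It also excludes slow deterioration and systems whose long-run cost depends on the initial state.

Our main contribution is to remove these restrictions. Theorem~\ref{thm:det} shows that a weakening of (D), with no other condition, gives an average optimal threshold policy. It also gives a formula for the threshold and its monotonicity in the state. Theorem~\ref{thm:gen} drops (D) as well. If the functions $P^kF$ are finite and $\nu$-integrable, then a stationary optimal policy exists for every kernel $P$, and only the atoms of $\nu$ can prevent it from being a deterministic threshold policy. They do not do so under (E). When there are finitely many atoms, we determine exactly when they do. Examples show that neither the integrability condition nor the condition on atoms can be omitted. The difficulty throughout is the existence of an optimal stationary policy, since the infimum of the cost per unit time over cycles of finite mean need not be attained. We therefore construct cycles of infinite mean and verify them by a test on their truncations (Theorem~\ref{thm:test}). Passing to the limit in the discounted problem, as in \cite{APZ}, can give a nonoptimal policy even under (D) with bounded $F$ (Example~\ref{ex:vd}).

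We now describe earlier work and the ideas taken from it. Control limits for replacement go back to \cite{Derman}, and partially observed restart models with finitely many states are treated in \cite{AM}. The linearization of the ratio of cycle cost to cycle length, used in Lemmas~\ref{lem:g} and~\ref{lem:reg}, is the classical $\lambda$-minimization technique \cite{AB}; see also \cite{Bergman} on stationary replacement strategies. Rules that compare a predicted cost with the optimal average cost are known for monotone age penalties \cite{SC,TM}, and \cite{SS} gives an index version for nonmonotone penalties. Our ``regular'' case adapts these arguments, and the new work lies in the complementary ``critical'' case. The general existence theorems of \cite{Schal,FKZ} need bounds on relative discounted values, while \cite{PS} treats impulse control of a process that is ergodic but not uniformly so. Countable-state MDPs without stationary optimal policies are classical \cite[Chapter V]{Ross}. The idea of reaching an unattained optimum by a stationary policy with very long renewal cycles appears for infinite-armed Bernoulli bandits in \cite{HPR}, and Example~\ref{ex:vd} is of that type. Finally, atomlessness is known to replace randomization in discounted and absorbing MDPs \cite{FP}.

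\section{Restart POMDP}

We use the model of \cite{APZ}. The hidden state takes values in a Borel space $\X$ and is observed at time $0$. The action space is ${\bf A}=\{n,r\}$:
\begin{itemize}
\item under $n$ (\emph{no intervention}), the next state is drawn from a stochastic kernel $P$ and nothing is observed;
\item under $r$ (\emph{restart}), the next state is drawn from a distribution $\nu$, independently of the past, and is observed.
\end{itemize}
Action $a$ in hidden state $x$ costs $F(x)+G(a)$, where $F:\X\to[0,\infty]$ is measurable and $G(a)\in[0,\infty)$. The difference $\Delta:=G(r)-G(n)$ may have either sign.

Let $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. We write $\nu v$ or $\nu[v]$ for $\int v\,d\nu$, use the convention $0\cdot\infty=0$, and put
\[
f_k:=P^kF,\qquad C_m:=\sum_{k=0}^{m-1}f_k,\qquad k\in\mathbb N_0,\ m\in\mathbb N.
\]
The set of atoms of $\nu$ is $D:=\{x:\nu(\{x\})>0\}$.

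\section{Reduction to the Belief MDP}

If $x$ was last observed $k$ steps ago, the hidden state has conditional law $P^k(\cdot|x)$. As in \cite[Section III]{APZ}, we therefore work with the fully observed MDP on ${\bf S}=\X\times\mathbb N_0$ with transitions
\[
(x,k)\xrightarrow{n}(x,k+1),\qquad (x,k)\xrightarrow{r}(Z,0),\quad Z\sim\nu,
\]
and cost $c(x,k;a)=f_k(x)+G(a)$. Its state and action at time $t$ are $S_t=(Y_t,K_t)$ and $A_t$. For a policy $\pi$, possibly randomized and history dependent, let
\begin{align*}
V^\pi_\gamma(x,k)&:=\EE^\pi_{x,k}\sum_{t\ge0}\gamma^tc(S_t,A_t),\qquad\gamma\in(0,1],\\
J^\pi(x,k)&:=\limsup_{N\to\infty}\frac1N\EE^\pi_{x,k}\sum_{t=0}^{N-1}c(S_t,A_t).
\end{align*}
Denote the infima over $\pi$ by $V_\gamma$ and $J$. A policy is $\gamma$-discounted optimal, or average optimal, if it attains the corresponding infimum at \emph{every} $(x,k)\in{\bf S}$.

\begin{definition}
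A \emph{threshold policy} is a deterministic stationary policy that, for some measurable $k^\star:\X\to\mathbb N_0\cup\{\infty\}$, selects $r$ at $(x,k)$ exactly when $k\ge k^\star(x)$.
\end{definition}

\section{Threshold structure for discounted cost}

We first show that for discounted costs, deterioration can be weakened by one step and no further. This is in contrast with the average cost results below.

Since ${\bf A}$ is finite and $c\ge0$, the following facts hold; see \cite[Theorem 3.1]{FK} and \cite[Section IV]{APZ}. With $V_{0,\gamma}:=\nu[V_\gamma(\cdot,0)]$,
\begin{multline}\label{eq:bell}
V_\gamma(x,k)=f_k(x)+\min\{G(n)+\gamma V_\gamma(x,k+1),\\
G(r)+\gamma V_{0,\gamma}\}.
\end{multline}
Value iteration started at zero increases to $V_\gamma$. A deterministic stationary policy attaining the minimum everywhere is optimal, and the converse holds when $V_\gamma$ is finite.

\begin{assumption}[Deterioration after one step]\label{as:det}
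$P^2F\ge PF$ on $\X$.
\end{assumption}

Condition (D) implies Assumption~\ref{as:det}. Applying powers of $P$ shows that the assumption is equivalent to $f_1\le f_2\le\cdots$.

\begin{theorem}\label{thm:disc}
(a) Under Assumption~\ref{as:det}, a $\gamma$-discounted optimal threshold policy exists for all $\nu$, $G$ and $\gamma\in(0,1]$.

(b) If $F$ is bounded and Assumption~\ref{as:det} fails, then for every $\nu$ there are $G$ and $\gamma\in(0,1)$ for which no threshold policy is $\gamma$-discounted optimal.
\end{theorem}
\begin{proof}
(a) We apply the argument of \cite[Theorem 1]{APZ} on $k\ge1$. Each step of value iteration preserves the property of being nondecreasing in $k\ge1$. Hence $V_\gamma(x,k+1)$ is nondecreasing in $k\ge0$, and selecting $r$ whenever it attains the minimum in \eqref{eq:bell} gives a threshold policy.

(b) Choose $x$ and $\theta$ with $f_2(x)<\theta<f_1(x)$, and set $G(n)=\gamma\,\nu F$ and $G(r)=\gamma\theta$. As $\gamma\downarrow0$, we have $V_\gamma(y,k)\to f_k(y)$ uniformly. After division by $\gamma$, the two terms in the minimum in \eqref{eq:bell} tend to $\nu F+f_{k+1}(x)$ and $\theta+\nu F$. For small $\gamma$, the unique minimizer is therefore $r$ at $(x,0)$ and $n$ at $(x,1)$.
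\end{proof}

\section{Threshold structure for average cost}

If $\nu F=\infty$, any policy that restarts with positive probability has infinite average cost, so $k^\star\equiv\infty$ is optimal. We assume from now on that $\nu F<\infty$. We also assume that
\begin{equation}\label{eq:inf}
f_k(x)=\infty\ \Longrightarrow\ f_{k+1}(x)=\infty,\qquad k\ge1.
\end{equation}
This is automatic in both main theorems, since it holds under Assumption~\ref{as:det} and whenever all $f_k$ are finite. At states with $f_k(x)=\infty$ every policy is optimal, so these states need no attention.

\subsection{The optimal average cost}

Put
\[
\bar L(x):=\limsup_{m\to\infty}\frac1m\sum_{k=1}^mf_k(x).
\]
By \eqref{eq:inf}, never restarting has average cost $G(n)+\bar L(x)$ from any $(x,k)$ with $f_k(x)<\infty$.

A \emph{cycle} runs from a post-restart state $(Z,0)$ up to and including the next step at which $r$ is selected. A \emph{rule} is a measurable map $\tau:\X\to\mathbb N\cup\{\infty\}$, which prescribes the cycle length $\tau(Z)$. It is implemented by the threshold policy $\varphi^\tau$ with $k^\star=\tau-1$. Define
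\begin{equation}\label{eq:g}
g:=\inf_{\tau\ \mathrm{bounded}}\frac{\Delta+\nu C_\tau}{\nu\tau},
\end{equation}
where $C_\tau(x):=C_{\tau(x)}(x)$. Then $\min\{\Delta,0\}\le g\le\Delta+\nu F$. For $\lambda\in\mathbb R$, let
\[
h_\lambda(x):=\sup_{m\in\mathbb N}\{\lambda m-C_m(x)\},\qquad H(\lambda):=\nu h_\lambda .
\]
Since $h_\lambda\ge\lambda-F$, the function $H$ is well defined with values in $(-\infty,\infty]$. It is convex and nondecreasing.

\begin{lemma}\label{lem:g}
$H(\lambda)\le\Delta$ if and only if $\lambda\le g$. In particular, $h_g$ is $\nu$-integrable and $\bar L\ge g$ $\nu$-a.e.
\end{lemma}
\begin{proof}
The maximum of $\lambda m-C_m(x)$ over $m\le M$ is attained by a bounded rule. Letting $M\to\infty$ and using monotone convergence gives
\[
H(\lambda)=\sup_{\tau\ \mathrm{bounded}}\{\lambda\,\nu\tau-\nu C_\tau\}.
\]
The equivalence now follows from \eqref{eq:g}. Wherever $F$ and $h_g$ are finite, $C_m\ge gm-h_g$ gives $\bar L\ge g$.
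\end{proof}

\begin{theorem}\label{thm:val}
If $f_k(x)<\infty$, then
\begin{equation}\label{eq:val}
J(x,k)=G(n)+\min\{\bar L(x),g\}.
\end{equation}
\end{theorem}
\begin{proof}
One can either never restart, or restart at once and then follow a bounded rule. By the renewal reward theorem, the second choice costs $G(n)$ plus the ratio in \eqref{eq:g}. This proves the upper bound.

For the lower bound, fix a policy $\pi$ and a horizon $N$. Let $I_s:={\bf 1}\{A_{s-1}=r\}$ and $\sigma:=\inf\{s\ge1:I_s=1\}$. If a cycle begins at time $s<N$, let $\ell_s$ be the number of its steps that occur before time $N$. The cost of the first $N$ steps, less $NG(n)$, equals
\[
\sum_{t<\sigma\wedge N}f_{k+t}(x)+\sum_{s=1}^{N-1}I_s\big(\Delta+C_{\ell_s}(Y_s)\big)+\Delta I_N .
\]
We have $C_\ell\ge g\ell-h_g$ $\nu$-a.e., and $\sum_{s=1}^{N-1}I_s\ell_s=N-\sigma\wedge N$. Given $I_s=1$, the law of $Y_s$ is $\nu$, so Lemma~\ref{lem:g} yields $\EE^\pi_{x,k}[I_s(\Delta-h_g(Y_s))]\ge0$. With $p:=\PP^\pi_{x,k}(\sigma=\infty)$, the expectation of the last display is thus at least
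\[
p\sum_{t<N}f_{k+t}(x)+g\,\EE^\pi_{x,k}[N-\sigma\wedge N]-|\Delta|.
\]
Dividing by $N$ and taking the upper limit gives $J^\pi(x,k)\ge G(n)+p\bar L(x)+(1-p)g$.
\end{proof}

\subsection{An optimality test for restart rules}

For an arbitrary rule $\tau$ and $m\in\mathbb N$, set
\[
\mu_m:=\nu[\tau\wedge m],\quad a_m:=\nu C_{\tau\wedge m},\quad e_m:=\Delta+a_m-g\mu_m .
\]
The sequences $\mu_m\ge1$ and $a_m$ are nondecreasing, and $e_m\ge0$ by \eqref{eq:g}.

\begin{definition}
A rule $\tau$ is \emph{efficient} if $e_m/\mu_m\to0$, that is, if its truncations $\tau\wedge m$ form a minimizing sequence in \eqref{eq:g}.
\end{definition}

Changing a rule on a $\nu$-null set does not affect efficiency. Let $W_N$ be the expected cost of the first $N$ steps under $\varphi^\tau$, less $NG(n)$, when the initial state is $(Z,0)$ with $Z\sim\nu$. The next result allows $\tau$ to have infinite mean, and even to be infinite with positive probability.

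\begin{theorem}\label{thm:test}
If $\tau$ is efficient, then $W_N/N\to g$. Otherwise, $\limsup_NW_N/N>g$.
\end{theorem}
\begin{proof}
Let $u_s$ be the probability that a cycle begins at time $s$, with $u_0=1$. Summing lengths and costs over the cycles that begin before time $N$ gives
\begin{equation}\label{eq:len}
\sum_{s=0}^{N-1}u_s\mu_{N-s}=N
\end{equation}
and $W_N=\sum_{s=0}^{N-1}u_sa_{N-s}+\Delta\sum_{s=1}^Nu_s$. Hence
\begin{equation}\label{eq:exc}
W_N-gN=\sum_{s=0}^{N-1}u_se_{N-s}+\Delta(u_N-1).
\end{equation}

Suppose $\tau$ is efficient. Then all $e_m$ are finite, because $a_m$ is nondecreasing. Given $\varepsilon>0$, choose $M$ with $e_m\le\varepsilon\mu_m$ for $m>M$. By \eqref{eq:len}, \eqref{eq:exc} and $u_s\le1$,
\[
-|\Delta|\le W_N-gN\le\varepsilon N+\sum_{m\le M}e_m+|\Delta|.
\]
Thus $W_N/N\to g$.

Suppose instead that $e_m\ge\delta\mu_m$ for some $\delta>0$ and infinitely many $m$. For such an $m$, put $j:=\lfloor\beta m\rfloor$, where $\beta:=\delta/(2|g|+\delta)\le1$. If $m\le m'\le m+j$, then
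\[
0\le\mu_{m'}-\mu_m\le j\,\nu(\tau>m)\le\beta\mu_m .
\]
Since $a_{m'}\ge a_m$, it follows that $e_{m'}\ge e_m-|g|\beta\mu_m\ge\delta\mu_m/2$. Take $N=m+j$ in \eqref{eq:exc} and keep only the terms with $s<j$. Using $\mu_m\ge\mu_{j-s}$ and \eqref{eq:len}, we get
\[
W_N-gN+|\Delta|\ge\frac\delta2\sum_{s<j}u_s\mu_{j-s}=\frac{\delta j}2 .
\]
As $j/N\to\beta/(1+\beta)>0$ along these $m$, the claim follows.
\end{proof}

\begin{lemma}[Verification]\label{lem:ver}
(a) Let $\tau$ be efficient. Suppose that $\bar L\le g$ on $\{\tau=\infty\}$, that $\bar L\ge g$ on $\{\tau<\infty\}$, and that $f_j(x)<\infty$ whenever $1\le j<\tau(x)$. Then $\varphi^\tau$ is average optimal.

(b) Suppose $F(x)<\infty$ and $\bar L(x)>g$ for some $x$. If a deterministic stationary policy $\varphi$ is average optimal, then the rule $\tau(y):=1+\inf\{k:\varphi(y,k)=r\}$ is efficient.
\end{lemma}
\begin{proof}
(a) Let $f_k(x)<\infty$. If $\tau(x)=\infty$, the average cost from $(x,k)$ is $G(n)+\bar L(x)$. Otherwise the policy restarts after a fixed number of steps of finite cost, and its average cost is $G(n)+g$ by Theorem~\ref{thm:test}. In both cases it equals \eqref{eq:val}.

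(b) By \eqref{eq:val}, $J^\varphi(x,0)=G(n)+g$. So from $(x,0)$ the policy restarts after finitely many steps of finite cost, and then behaves as $\varphi^\tau$. Hence $\limsup_NW_N/N=g$, and Theorem~\ref{thm:test} applies.
\end{proof}

Call the model \emph{regular} if $H(\lambda)<\infty$ for some $\lambda>g$, and \emph{critical} otherwise. A critical model has $g\ge0$, because $H(0)\le0$.

\begin{lemma}\label{lem:reg}
In a regular model $H(g)=\Delta$. The smallest maximizer $\tau(x)$ of $m\mapsto gm-C_m(x)$ exists for $\nu$-a.e.\ $x$ and defines an integrable efficient rule.
\end{lemma}
\begin{proof}
Let $\lambda>g$ and $H(\lambda)<\infty$. The convex function $H$ is finite on $(-\infty,\lambda]$, hence continuous at $g$, and Lemma~\ref{lem:g} gives $H(g)=\Delta$. Wherever $F$ and $h_\lambda$ are finite,
\[
gm-C_m\le h_\lambda-(\lambda-g)m\to-\infty .
\]
So a maximizer exists, and comparison with $m=1$ gives $(\lambda-g)\tau\le h_\lambda+F-g$. Thus $\nu\tau<\infty$, and by monotone convergence $e_m\to\Delta+\nu C_\tau-g\,\nu\tau=\Delta-H(g)=0$.
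\end{proof}

\subsection{Optimality and monotonicity under deterioration}

\begin{theorem}\label{thm:det}
Let Assumption~\ref{as:det} hold. There is a nonincreasing sequence $\varepsilon_k\to0$ such that the threshold
\begin{equation}\label{eq:kstar}
k^\star(x)=\inf\{k\in\mathbb N_0:(P^{k+1}F)(x)\ge g+\varepsilon_{k+1}\}
\end{equation}
defines an average optimal policy. Here $g$ is the largest $\lambda$ satisfying
\begin{equation}\label{eq:root}
\lambda+\sum_{k\ge1}\nu[(\lambda-P^kF)^+]\le\Delta+\nu F,
\end{equation}
and in a regular model one can take $\varepsilon_k\equiv0$.

Suppose moreover that $\X$ is partially ordered, $F$ is nondecreasing, and $P$ is stochastically monotone, i.e., it preserves bounded measurable nondecreasing functions. Then $k^\star$ is nonincreasing.
\end{theorem}
\begin{proof}
Where $F$ is finite, the sequence $\lambda m-C_m$ starts at $\lambda-F$ and has nonincreasing increments $\lambda-f_m$, $m\ge1$. Therefore
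\begin{equation}\label{eq:Hmon}
H(\lambda)=\lambda-\nu F+\sum_{k\ge1}\nu[(\lambda-f_k)^+],
\end{equation}
and the description of $g$ follows from Lemma~\ref{lem:g}.

For any nonincreasing sequence $\varepsilon_k\to0$, let $\tau:=k^\star+1$ with $k^\star$ as in \eqref{eq:kstar}. By monotonicity,
\begin{equation}\label{eq:tail}
\{\tau>k\}=\{f_k<g+\varepsilon_k\},\qquad k\ge1 .
\end{equation}
Since $f_k\uparrow\bar L$ for $k\ge1$, all three pointwise conditions of Lemma~\ref{lem:ver}(a) hold. It remains to choose $\varepsilon_k$ so that $\tau$ is efficient.

In a regular model, take $\varepsilon_k\equiv0$. Then $\tau$ is a.e.\ the smallest maximizer in Lemma~\ref{lem:reg}, so it is efficient.

In a critical model $g\ge0$. For $\lambda>g$ we have $(\lambda-f_k)^+\le\lambda{\bf 1}\{f_k<\lambda\}$, so \eqref{eq:Hmon} gives $\sum_k\nu(f_k<\lambda)=\infty$. We can thus choose $0=N_0<N_1<\cdots$ with
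\[
\sum_{N_{j-1}<k\le N_j}\nu(f_k<g+1/j)\ge1,\qquad j\in\mathbb N .
\]
Set $\varepsilon_k:=1/j$ for $N_{j-1}<k\le N_j$. By \eqref{eq:tail},
\[
\mu_m=1+\sum_{k=1}^{m-1}\nu(\tau>k)\to\infty,
\]
while
\begin{align*}
e_m&=\Delta+\nu F-g+\sum_{k=1}^{m-1}\int_{\{\tau>k\}}(f_k-g)\,d\nu\\
&\le\Delta+\nu F+\sum_{k=1}^{m-1}\varepsilon_k\,\nu(\tau>k)=o(\mu_m).
\end{align*}
Hence $\tau$ is efficient.

Under the order assumptions, each $P^k(F\wedge M)$ is nondecreasing, and so is its limit $f_k$ as $M\to\infty$. The levels $g+\varepsilon_k$ do not depend on $x$, so \eqref{eq:kstar} is nonincreasing in $x$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:det} contains \cite[Theorem 5]{APZ}, including its bound on the threshold. Under (D), (E) and (T), the rule $\tau\equiv m_0+1$ gives $g\le L-\eta/(m_0+1)$, and $H(L)<\infty$ by \eqref{eq:Hmon}. The model is thus regular, and \eqref{eq:kstar} yields
\[
\sup_xk^\star(x)\le\min\{k\in\mathbb N_0:\kappa\rho^{k+1}\le\eta/(m_0+1)\}.
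\]
This is at most the constant $K$ of \cite[Theorem 3]{APZ}.
\end{remark}

\subsection{Optimality without deterioration}

We now replace Assumption~\ref{as:det} by a finiteness condition, which holds for every $P$ and $\nu$ if $F$ is bounded.

\begin{assumption}[Finite predicted costs]\label{as:fin}
Each $f_k$, $k\in\mathbb N_0$, is finite-valued and $\nu$-integrable.
\end{assumption}

With $\sup\emptyset:=0$, define
\begin{align*}
T_\lambda(x)&:=\sup\{m\in\mathbb N:C_m(x)\le\lambda m\},\\
b_{\lambda,\lambda'}(x)&:=\sup_{m\in\mathbb N,\ m\le T_\lambda(x)}(C_m(x)-\lambda'm)^+ .
\end{align*}
For $\lambda<\lambda'$, the second quantity is the largest excess of cost over the rate $\lambda'$ that is followed by a return of the running average to $\lambda$ or below.

\begin{assumption}[Summable excess at atoms]\label{as:atom}
For all $0<\lambda<\lambda'$, we have $\int_Db_{\lambda,\lambda'}\,d\nu<\infty$.
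\end{assumption}

\begin{remark}\label{rem:atom}
Assumption~\ref{as:atom} is void if $\nu$ is atomless. It also holds if there is a function $L:D\to[0,\infty)$ such that
\[
w_\varepsilon:=\sup_m\big(|C_m-mL|-\varepsilon m\big)^+
\]
is $\nu$-integrable over $D$ for every $\varepsilon>0$. Indeed, let $\varepsilon=(\lambda'-\lambda)/2$. If $m\le m'$ and $C_{m'}\le\lambda m'$, then $L\le\lambda+\varepsilon+w_\varepsilon/m'$, and so $C_m\le\lambda'm+2w_\varepsilon$. Thus $b_{\lambda,\lambda'}\le2w_\varepsilon$.

This covers finitely many atoms at which $C_m/m$ has finite limits. It also shows that (E) alone implies Assumptions~\ref{as:fin} and~\ref{as:atom}, since then $F$ is bounded and $w_\varepsilon\le\kappa/(1-\rho)$.
\end{remark}

Call a measurable set $E\subseteq\X$ \emph{heavy} if
\[
\int_ET_\lambda\,d\nu=\infty\qquad\text{for every }\lambda>g .
\]
Since $T_\lambda$ is nondecreasing in $\lambda$, a finite union is heavy only if one of its members is. Since $T_\lambda=0$ for $\lambda<0$, heavy sets exist only if $g\ge0$. Considering $m\le T_\lambda$ and $m>T_\lambda$ separately gives
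\begin{equation}\label{eq:hT}
\lambda m-C_m\le\lambda^+T_\lambda,\qquad m\in\mathbb N .
\end{equation}
In particular, $\X$ is heavy in a critical model.

Without deterioration, a cycle with low average cost may be expensive in its early part, and truncation exposes that part. The next construction gives each of a sequence of length scales a unit share of the mean cycle length. Any one truncation then has only a bounded effect.

\begin{lemma}\label{lem:block}
Let Assumption~\ref{as:fin} hold, and let $E$ be a heavy set containing no atom. Then there is a finite-valued efficient rule that equals $1$ outside $E$.
\end{lemma}
\begin{proof}
Let $\lambda_j:=g+1/j$ and $M_0:=1$. We construct integers $M_j$, functions $\theta_j\le M_j$ and sets $B_j\subseteq E$ recursively.

Given $M_{j-1}$, the function $C_{M_{j-1}}$ is integrable. Choose an integer $R\ge2^jM_{j-1}$ such that $\nu(B)\le1/R$ implies $\int_BC_{M_{j-1}}d\nu\le2^{-j}$. For $M\ge R$, let $\theta^M(x)$ be the largest $m\in[R,M]$ with $C_m(x)\le\lambda_jm$, or $0$ if there is none. As $M\to\infty$, $\theta^M$ increases to $T_{\lambda_j}{\bf 1}\{T_{\lambda_j}\ge R\}$, whose integral over $E$ is infinite. Fix $M_j\ge R$ such that $\theta_j:=\theta^{M_j}$ satisfies $\int_E\theta_j\,d\nu\ge1$.

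A finite atomless measure takes every value between zero and its total mass \cite[Section 1.12]{Bog}. Applying this to $\theta_j\,d\nu$ on $E$, we find $B_j\subseteq E\cap\{\theta_j>0\}$ with $\int_{B_j}\theta_j\,d\nu=1$. Since $\theta_j\ge R$ on $B_j$, we have $\nu(B_j)\le1/R$. Consequently,
\begin{gather}
M_{j-1}\,\nu(B_j)\le2^{-j},\label{eq:b1}\\
\int_{B_j}C_{\theta_j}\,d\nu\le\lambda_j,\qquad\int_{B_j}C_{M_{j-1}}\,d\nu\le2^{-j}.\label{eq:b2}
\end{gather}

The sets $B_j':=B_j\setminus\bigcup_{i>j}B_i$ are disjoint. Let $\tau:=\theta_j$ on $B_j'$, and $\tau:=1$ outside their union. By \eqref{eq:b1},
\[
\int_{B_j'}\theta_j\,d\nu\ge1-M_j\sum_{i>j}\nu(B_i)\ge1-2^{-j}.
\]
Let $M_{j-1}<m\le M_j$. On $B_i'$ with $i<j$ we have $\tau\wedge m=\theta_i$, so $\mu_m\ge j-2$. Use the first bound in \eqref{eq:b2} for $i\le j$. Use the second for $i>j$, where $m\le M_{i-1}$. This gives
\[
a_m\le\nu F+\sum_{i\le j}\lambda_i+1 .
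\]
Since $g\ge0$, we obtain $e_m\le\Delta+\nu F+1+2g+\sum_{i\le j}1/i$. Hence $e_m/\mu_m=O(j^{-1}\log j)\to0$.
\end{proof}

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{as:fin} hold.

(a) Under Assumption~\ref{as:atom}, an average optimal threshold policy exists. This is so, in particular, if $\nu$ is atomless or if (E) holds.

(b) Without Assumption~\ref{as:atom}, there is still an average optimal randomized stationary policy. On $(\X\setminus D)\times\mathbb N_0$ it coincides with a threshold policy.

(c) Let $D$ be finite. An average optimal threshold policy exists if and only if at least one of the following holds:
\begin{itemize}
\item[(i)] $\Delta+\nu C_\tau=g\,\nu\tau$ for some integrable rule $\tau$;
\item[(ii)] $\X\setminus D$ is heavy;
\item[(iii)] $\bar L(x_0)=g$ for some $x_0\in D$.
\end{itemize}
If none holds, no deterministic stationary policy is average optimal.
\end{theorem}
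\begin{proof}
To obtain an optimal threshold policy, it suffices to find an efficient rule with $\bar L\le g$ on $\{\tau=\infty\}$. Indeed, we may then redefine $\tau:=\infty$ on the $\nu$-null set $\{\bar L<g\}$ and apply Lemma~\ref{lem:ver}(a).

Each of (i)--(iii) provides such a rule, whether or not $D$ is finite. Under (i), make $\tau$ finite everywhere by a change on a null set; then $e_m\to0$ by monotone convergence. Under (ii), use Lemma~\ref{lem:block}. Under (iii), take $\tau(x_0)=\infty$ and $\tau=1$ elsewhere. With $p=\nu(\{x_0\})$, we have $\mu_m\ge pm$ and $e_m=p(C_m(x_0)-gm)+O(1)$, so $\limsup_me_m/\mu_m\le0$.

A regular model satisfies (i), by the proof of Lemma~\ref{lem:reg}. In a critical model, either (ii) holds or $D$ is heavy. For (a) and (b) we may therefore assume that $D$ is heavy, and hence that $g\ge0$.

\smallskip
\noindent\emph{Proof of (a).} Suppose that $\{x_0\}$ is heavy for some atom $x_0$. For $g<\lambda<\lambda'$, we then have $T_\lambda(x_0)=\infty$ and $b_{\lambda,\lambda'}(x_0)<\infty$, so $\bar L(x_0)\le\lambda'$. Together with Lemma~\ref{lem:g}, this gives (iii).

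Otherwise, $D\setminus A$ is heavy for every finite set $A$. Put $b_j:=b_{g+1/j,\,g+2/j}$. We choose disjoint finite sets $B_j\subseteq D$ recursively. By Assumption~\ref{as:atom}, there is a finite $A\supseteq\bigcup_{i<j}B_i$ with $\int_{D\setminus A}b_j\,d\nu\le2^{-j}$. Since $D\setminus A$ is heavy, there are a finite $B_j\subseteq D\setminus A$ and $\theta_j:B_j\to\mathbb N$ such that
\[
\theta_j\le T_{g+1/j},\qquad\int_{B_j}\theta_j\,d\nu\ge1 .
\]
Let $\tau:=\theta_j$ on $B_j$, and $\tau:=1$ outside their union. Then $\tau$ is finite-valued and $\mu_m\to\infty$. On $B_j$ we have $C_{\tau\wedge m}\le(g+2/j)(\tau\wedge m)+b_j$. For every fixed $i$, it follows that
\[
e_m\le\Delta+\nu F+1+2\sum_{j<i}\int_{B_j}\theta_j\,d\nu+\frac{2\mu_m}{i}.
\]
Divide by $\mu_m$, let $m\to\infty$, and then let $i\to\infty$. This shows that $\tau$ is efficient. The particular cases follow from Remark~\ref{rem:atom}.

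\smallskip
\noindent\emph{Proof of (b).} Enlarge the state by a coordinate $w\in[0,1]$ that is drawn uniformly at each restart, stays constant between restarts, and does not affect costs. The function $H$ is unchanged, and by Lemma~\ref{lem:g} so is $g$. The set $D\times[0,1]$ is heavy and contains no atom. Lemma~\ref{lem:block} gives a finite-valued efficient rule $\tau(x,w)$, equal to $1$ for $x\notin D$.

Let $q_k(x)$ be the Lebesgue measure of $\{w:\tau(x,w)>k\}$. In the original model, define a stationary policy as follows. If $\bar L(x)<g$, never restart; this is optimal at such $x$, which form a $\nu$-null set. Otherwise, restart at $(x,k)$ with probability $1-q_{k+1}(x)/q_k(x)$, taken to be $1$ if $q_k(x)=0$. After a restart, the new state and the cycle length have the same joint law as under $\tau$. The expected cost of the next $N$ steps, less $NG(n)$, is therefore $W_N=gN+o(N)$.

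Start from $(x,k)$ with $\bar L(x)\ge g$, and let $\sigma$ be as in the proof of Theorem~\ref{thm:val}. It is a.s.\ finite, and it equals $1$ unless $x\in D$ and $q_k(x)>0$. In that case the expected state cost before time $\sigma\wedge N$ is
\[
\sum_{t<N}f_{k+t}(x)\frac{q_{k+t}(x)}{q_k(x)}\le\frac{a_{k+N}}{\nu(\{x\})\,q_k(x)}=o(N).
\]
Here we used $a_m=O(\mu_m)$, by efficiency, and $\mu_m=o(m)$, by finiteness of $\tau$. The remaining cost, less $NG(n)$, is
\[
\sum_{s\le N}\PP(\sigma=s)(\Delta+W_{N-s})=gN+o(N),
\]
by dominated convergence. So the policy attains \eqref{eq:val}.

\smallskip
\noindent\emph{Proof of (c).} Sufficiency was shown above. Suppose that (ii) and (iii) fail and that a deterministic stationary policy is optimal. We prove (i).

There is $\lambda>g$ with $T_\lambda$ integrable over $\X\setminus D$. Thus $\bar L\ge\lambda$ a.e.\ outside $D$, and $\bar L>g$ on $D$. By Lemma~\ref{lem:ver}(b), the rule $\tau$ of the policy is efficient. Let $D_\infty:=D\cap\{\tau=\infty\}$. By \eqref{eq:hT} and the finiteness of $D$, there is a constant $\alpha$ such that
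\begin{multline*}
e_m+\alpha\ge(\lambda-g)\int_{\X\setminus D}(\tau\wedge m)\,d\nu\\
+\sum_{x\in D_\infty}\nu(\{x\})\big(C_m(x)-gm+h_g(x)\big)
\end{multline*}
for all $m$. Every term on the right is nonnegative, and $e_m=o(\mu_m)=o(m)$. A point $x\in D_\infty$ would therefore satisfy $\bar L(x)=g$, so $D_\infty$ is empty. The display now gives $e_m\ge(\lambda-g)\mu_m-O(1)$. Efficiency forces $\mu_m$ to be bounded, and then $e_m\to0$. This is (i).
\end{proof}

\subsection{Sharpness of the assumptions}

In all examples $G(n)=0$ and $G(r)=1$. The first shows that the optimal policy of Theorem~\ref{thm:det} cannot in general be obtained as a vanishing discount limit.

\begin{example}\label{ex:vd}
Let $\X=(0,1]$, $P(\cdot|x)=\delta_x$, $F(x)=x$, and let $\nu$ be uniform. Condition (D) holds. The rule $\tau(x)=\lceil1/x\rceil$ has $a_m\le2$ and $\mu_m\to\infty$. Hence $g=0$, $J\equiv0$, and $\varphi^\tau$ is optimal. No integrable rule is efficient, since $e_m\ge1$.

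For $\gamma<1$, $V_\gamma(x,k)$ does not depend on $k$. Abel's theorem applied to $\varphi^\tau$ gives $(1-\gamma)V_{0,\gamma}\to0$ as $\gamma\uparrow1$. If $n$ attains the minimum in \eqref{eq:bell} at $(x,k)$, then
\[
x/(1-\gamma)=V_\gamma(x,k)\le x+1+V_{0,\gamma}.
\]
For fixed $x$, this fails when $\gamma$ is close to $1$. The discounted optimal stationary policies thus converge pointwise to the policy that always restarts, whose average cost is $3/2$.
\end{example}

In the remaining examples $\bar L>g$ everywhere and no rule is efficient. By Lemma~\ref{lem:ver}(b), no deterministic stationary policy is then average optimal.

\begin{example}\label{ex:atom}
Let $\X$ be uncountable, and let $\nu$ be any distribution with an atom $x_0$, of mass $p$. Choose distinct points $x_1,x_2,\ldots\notin D$. Let $P$ send $x_i$ to $x_{i+1}$ and fix all other points. Set $F=1$ outside the sequence, and choose $F(x_i)\in\{0,1\}$ so that $C_m(x_0)/m$ has lower limit $0$ and upper limit $1$.

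Then $\bar L\equiv1$. The rules equal to $m$ at $x_0$ and to $1$ elsewhere show that $g=0$. If $\tau(x_0)=\infty$, then $e_m/\mu_m\ge p\,C_m(x_0)/m$. If $\tau(x_0)<\infty$, then $e_m\ge\max\{1,\mu_m-\tau(x_0)\}$. In neither case is $\tau$ efficient.
\end{example}

Example~\ref{ex:atom} and Theorem~\ref{thm:gen}(a) give the following characterization. On an uncountable Borel space, $\nu$ admits an average optimal threshold policy for all $P$, all $G$ and all bounded $F$ if and only if $\nu$ is atomless.

\begin{example}
Assumption~\ref{as:atom} cannot be replaced by convergence of $f_k$ at every atom. Let $\X=\mathbb N\times\mathbb N_0$, let $P$ increase the second coordinate by one, and let $\nu(\{(j,0)\})=2^{-j}$. Put $R_1=1$ and $R_j=2^j\sum_{i<j}R_i$. Let $F(j,i)=0$ if $R_j\le i<jR_j$, and $F(j,i)=1$ otherwise. Then $f_k\to1$ pointwise. For $j\ge2$, the rule equal to $jR_j$ at $(j,0)$ and to $1$ elsewhere has ratio at most $3/j$ in \eqref{eq:g}. So $g=0$.

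An efficient rule would have $\mu_m-a_m\to\infty$. Atom $j$ contributes at most $R_j$ to this difference, and contributes nothing unless $\tau(j,0)\wedge m>R_j$. Hence $\tau(j,0)>R_j$ for infinitely many $j$. For these $j\ge2$ and $m=R_j$,
\[
a_m\ge2^{-j}R_j=\sum_{i<j}R_i\ge\mu_m-a_m .
\]
Thus $e_m\ge\mu_m/2$ infinitely often, a contradiction.
\end{example}

\begin{example}
The integrability in Assumption~\ref{as:fin} is needed even for atomless $\nu$. Let $\X=(0,1)\times\mathbb N_0$, let $P$ increase the second coordinate by one, and let $\nu$ be uniform on $(0,1)\times\{0\}$. With $R(y):=\lceil1/y\rceil$, set $F(y,0)=1$, $F(y,1)=R(y)-1$, $F(y,i)=0$ for $2\le i<R(y)$, and $F(y,i)=2$ for $i\ge R(y)$.

All $f_k$ are finite and $\bar L\equiv2$. At $(y,0)$ we have $C_1=1$ and $C_m=\max\{R,2m-R\}$ for $m\ge2$. So $C_m\ge m$, with equality at $m=1$ and $m=R$. As $R$ is not integrable, $g=1$. An efficient rule must have $a_2<\infty$, which means that $\alpha:=\int_{\{\tau\ge2\}}R\,d\nu<\infty$. But then $e_m\ge\max\{1,\mu_m-\alpha\}$, which contradicts efficiency.
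\end{example}

\end{document}
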